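# How Many Parameters Can a Tractable Inversion Model Have?

Claude

*Autonomous unpublished manuscript*

## Abstract

A recursive inversion model on $n$ items has $n-1$ parameters and an easily computed partition function. We determine how far this number can be raised among all exponential families whose sufficient statistics are real linear combinations of inversions, when the partition function must be computed by sums and products of positive terms. With polynomially many operations the answer is $\Theta(n\log n)$. Every such family with $d$ identifiable parameters needs $2^{\Omega(d/n)}$ operations, and every recursive inversion model extends to a family with $\Omega(n\log n)$ parameters that needs only polynomially many. Approximating the partition function in this way to within a bounded ratio at all parameter values, or describing the marginal polytope by a polynomial-size linear program, permits at most $O(n\log^6 n)$ parameters.

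## 1 Introduction

Inversion models for rankings have grown by untying parameters. The model of Mallows (1957) charges the same amount for every inverted pair. The generalized Mallows model of Fligner and Verducci (1986) has one charge per insertion. The *recursive inversion model* (RIM) of Meek and Meilă (2014) has one charge per merge in a binary tree. All three are easy to normalize, and none has more than $n-1$ parameters, although there are $\binom n2$ pairs. Could a cleverer way of tying parameters give a tractable model with $n^{3/2}$ of them, or $n^2/100$?

For sum-product algorithms the answer is no. We enlarge every RIM by a factor of order $\log n$ (Proposition 1), and prove that no linear tying does better (Proposition 2). If the likelihood must split into univariate problems, as it does for a RIM, at most a constant factor can be gained (Proposition 3). Uniform approximation and linear programming gain at most further logarithms (Proposition 4). These bounds hold for every model in the class, allow arbitrary real weights, and use no complexity assumption. They do not cover algorithms that use subtraction or general division.

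## 2 Linear Inversion Models

Let the items be $1,\dots,n$, with $n\ge2$. For $i<j$, let $D_{ij}(\pi)$ be $1$ if $j$ precedes $i$ in the permutation $\pi$, and $0$ otherwise. We write $|\cdot|$ for the Euclidean norm and $C$ for absolute constants.

A *linear inversion model* (LIM) with $d$ parameters is given by vectors $w_{ij}$ that span $\mathbb R^d$:

$$v(\pi)=\sum_{i<j}w_{ij}D_{ij}(\pi),\qquad P(\pi\mid\theta)=\frac{e^{-\langle\theta,v(\pi)\rangle}}{Z(\theta)},\qquad Z(\theta)=\sum_\pi e^{-\langle\theta,v(\pi)\rangle}.$$

The spanning condition says that $\theta\in\mathbb R^d$ is identifiable. Weights may be negative, so fixing the reference permutation loses nothing. A RIM is a LIM given by a binary tree with leaves $1,\dots,n$ in order. It has one coordinate per internal vertex, and $w_{ij}$ is the unit vector of the lowest common ancestor of $i$ and $j$.

A *sum-product circuit* of size $s$ is a directed acyclic graph with $s$ gates, one of which is the output. An input gate computes a finite sum $\sum_l a_le^{\langle\theta,p_l\rangle}$, where $a_l>0$ and the *exponents* $p_l\in\mathbb R^d$ lie on one affine line. Every other gate adds or multiplies the values of two earlier gates, which may coincide.

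Such circuits express the usual dynamic programs over insertions, merges or subsets. A whole Gaussian polynomial costs one gate, so the product formula of Meek and Meilă is a circuit of size $2n-3$.

We first show that a RIM leaves some room for improvement.

**Proposition 1** *For every RIM and every integer $2\le k\le n$, there is a LIM that contains it and has $d\ge(n-1)k/4$ parameters. Each statistic counts the inversions between two sets of items. The partition function has a circuit of size at most $4^{k+1}n^3$, and it factors over disjoint blocks of at most $2k^2$ parameters.*

**Proof** Visit the internal vertices from the bottom up. When visiting $x$, call a leaf below $x$ *free* if it has no kept ancestor strictly below $x$. *Keep* $x$ if

1. it has at least $k$ free leaves, or
2. both of its subtrees contain a kept vertex, or
3. it is the root.

Contract each remaining internal vertex into its parent.

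Each of the two subtrees of $x$ supplies at most $k-1$ free leaves and at most one maximal kept vertex. In the new tree, therefore, each vertex has at most $2k-2$ leaf children and at most two other children.

At most $n/k$ vertices satisfy rule 1. They include all kept vertices with no kept descendant, so strictly fewer vertices satisfy rule 2. Hence at most $2n/k$ vertices are kept.

Let a kept vertex $x$ have $r_x$ children. For each pair $a<b$ of them, introduce a parameter $\theta_{x,ab}$ for the number of inversions between their leaf sets. These classes partition the pairs of items, so the weights span. All pairs in a class have the same lowest common ancestor in the original tree, so the model contains the RIM. Since $\sum_x(r_x-1)=n-1$, Cauchy–Schwarz gives

$$d=\sum_x\binom{r_x}2\ge\frac{(n-1)^2k}{4n}+\frac{n-1}2\ge\frac{(n-1)k}4.$$

A permutation corresponds to one interleaving of the children at each kept vertex. Thus $Z=\prod_xH_x(m_x)$, where $m_x$ lists the sizes of the children's leaf sets and $H_x(t)$ sums over words with $t_a$ copies of letter $a$. Conditioning on the last letter gives

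$$H_x(0)=1,\qquad H_x(t)=\sum_{a:\,t_a>0}H_x(t-\mathbf e_a)\exp\Big(-\sum_{b>a}\theta_{x,ab}t_b\Big).\tag{1}$$

Each vertex has at most $4^{k-1}n^2$ states $t$, and each state costs at most $6k$ gates. The total, including the final product, is at most $3\cdot4^kn^3+n$. ∎

Tracing (1) backwards samples exactly from the model. Maximum likelihood estimation splits into one convex problem per kept vertex.

**Example:** Take the chain that splits off items $1,\dots,7$ one at a time, and let $k=3$. The new model merges $5,6,7$, then merges $2,3,4$ and $\{5,6,7\}$, and finally inserts $1$. It has $3+6+1=10$ parameters in place of six.

## 3 Limits of Linear Inversion Models

**Proposition 2** *If the partition function of a LIM with $d$ parameters has a sum-product circuit of size $s$, then $d\le Cn\ln(2s)$.*

Together with Proposition 1 and the trivial bound $d\le\binom n2$, this settles the trade-off. For every $s\ge64n^4$, the largest number of parameters attainable with $s$ gates is

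$$\Theta\big(n\min\{n,\log s\}\big).$$

Because the weights are arbitrary, a gate need not correspond to any set of items. We therefore argue about the distribution of $v(\pi)$ for uniform $\pi$. Section 3.1 shows that $O(n)$ bits always explain a constant fraction of its variance. Section 3.2 shows that, given a circuit of size $s$, this takes on the order of $d/\log s$ bits.

### 3.1 A short summary of the sufficient statistics

Let $\pi$ be uniform, and let $\bar v$ and $\Sigma$ be the mean and covariance of $v(\pi)$. The proof below shows that $\Sigma$ is invertible. Put $V=\Sigma^{-1/2}(\bar v-v(\pi))$.

**Lemma 1** *There is a random vector $W$, jointly distributed with $V$ and taking at most $m=3^{n+1}$ values, such that:*

*(a) $\mathbb E[V\mid W]=W$ and $\mathbb E\,WW^\top\succeq\frac29I$.*

*(b) For $X\in\{V,W\}$ and all $u$, we have $\mathbb E\langle u,X\rangle^4\le729|u|^4$. If $|u|\le1/10$, then $\mathbb Ee^{\langle u,X\rangle}\le1+50|u|^2\le2$.*

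*(c) $\Pr(\langle V,W\rangle\ge d/9)\ge3^{-10}$.*

**Proof** Take independent uniform $x_0,\dots,x_n\in[0,1)$, and let $\pi$ order the items by the fractional parts $\{x_i-x_0\}$. For $0\le i<j\le n$, put $\psi_{ij}=1-2\{x_j-x_i\}$. Checking the two possible orders of items $i<j$ gives, almost surely,

$$1-2D_{ij}=\psi_{ij}+\psi_{0i}-\psi_{0j}.$$

Integrating $\psi_{ij}$ over either of its arguments gives zero. The $\psi_{ij}$ are therefore uncorrelated, and each has variance $1/3$. For $1\le i<j$, the coefficient of $\psi_{ij}$ in $\bar v-v$ is $w_{ij}/2$, so $\Sigma$ is invertible. We can write

$$V=\sum_{0\le i<j\le n}a_{ij}\psi_{ij},\qquad \sum a_{ij}a_{ij}^\top=3I.$$

(a) Let $Y_i=\lfloor3x_i\rfloor$ and $W=\mathbb E[V\mid Y_0,\dots,Y_n]$. The conditional mean of $\psi_{ij}$ is $0$, $1/3$ or $-1/3$ according as $Y_j-Y_i$ is $0$, $1$ or $2$ modulo $3$. These conditional means are again uncorrelated, with variance $2/27$. Hence $\mathbb EWW^\top=\frac29I$.

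(b) For $p\ge2$, martingale differences satisfy $\|\sum\xi_l\|_p^2\le(p-1)\sum\|\xi_l\|_p^2$ (Rio, 2009). The variables $\xi_j=\sum_{i<j}\langle u,a_{ij}\rangle\psi_{ij}$ are martingale differences. So are the terms within each $\xi_j$, if $x_j$ is revealed first. Applying the inequality twice gives

$$\|\langle u,V\rangle\|_p\le\sqrt3\,(p-1)|u|.$$

The case $p=4$ is the first claim. Using $p!\ge(p/e)^p$, we get $\mathbb Ee^{\langle u,V\rangle}\le1+\sum_{p\ge2}(5|u|)^p$, which gives the second. Jensen's inequality transfers both to $W$.

(c) By (a), $\mathbb E\langle V,W\rangle\ge2d/9$. By (b) and Cauchy–Schwarz, $\mathbb E|V|^4$, $\mathbb E|W|^4$ and hence $\mathbb E\langle V,W\rangle^2$ are at most $729d^2$. If $q$ is the probability in (c), then $2d/9\le d/9+27d\sqrt q$. ∎

### 3.2 Exact normalization

We now prove Proposition 2. A linear substitution and one multiplication by an exponential turn $Z$ into $u\mapsto\mathbb Ee^{\langle u,V\rangle}$. This costs two gates, so we may assume that the circuit computes this function. Set

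$$\eta=3^{-12},\qquad \ell=\ln(4s/\eta),\qquad K=17280\,\ell/\eta.$$

**Step 1: The circuit as a martingale.** Let $F_g$ be the function computed at gate $g$. A *derivation* from $g$ is a random ordered tree with root labelled $g$, generated as follows.

- At an input gate, choose an exponent with probability proportional to its coefficient.
- At a sum gate, choose a summand $g'$ with probability $F_{g'}(0)/F_g(0)$, and attach a derivation from $g'$.
- At a product gate, attach independent derivations from the two factors.

There are finitely many derivations. The *value* of one is the sum of its chosen exponents. By induction, the value has moment generating function $F_g(u)/F_g(0)$. Let $\mu_g$ be its mean.

Give each vertex $x$ labelled $g$ a *jump* $\delta(x)$. The jump is $p-\mu_g$ if exponent $p$ is chosen, $\mu_{g'}-\mu_g$ if summand $g'$ is chosen, and $0$ at a product. The value is then $\mu_g$ plus the sum of all jumps. All possible jumps at a gate $g$ are multiples of a single unit vector $e_g$.

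A derivation from the output has a value distributed as $V$. Couple it with $(V,W)$ so that its value equals $V$. Reveal its vertices in preorder, and let $X_t$ be the sum of the first $t$ jumps, padding with zeros at the end. Then $X_t$ is a martingale that starts at $0$ and ends at $V$.

**Step 2: Jumps are small.** A jump longer than $K$ at gate $g$ forces $|\langle e_g,X_t\rangle|>K/2$ for some $t$. Apply Doob's maximal inequality to the $2s$ submartingales $e^{\pm\langle e_g,X_t\rangle/10}$. Lemma 1(b) gives

$$\Pr(\text{some jump is longer than }K)\le4se^{-K/20}\le\eta.\tag{2}$$

**Step 3: The derivation splits into few pieces.** Define, from the bottom up,

$$r(x)=\delta(x)+\sum_{y\text{ child of }x,\ |r(y)|<K}r(y).$$

Call $x$ *marked* if $|r(x)|\ge K$. This depends only on the subtree at $x$. The *heads* are the root and the marked vertices. Assign each vertex to the *piece* of the nearest head at or above it. The jumps in the piece of a head $x$ sum to $r(x)$, so $V=\sum_{\text{heads}}r(x)$. If no jump is longer than $K$, then $|r(x)|\le3K$ for all $x$.

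Let $T$ be the number of marked vertices. We claim that

$$\mathbb ET\le32d/K^2.\tag{3}$$

The marked vertices form a forest under ancestry, and at least $T/2$ of them have at most one child in this forest. The piece of such a vertex is a subtree with at most one subtree removed. It thus consists of at most two intervals of the preorder, and on one of them the jumps have a sum of norm at least $K/2$. This yields at least $T/2$ disjoint intervals $(a,b]$ with $|X_b-X_a|\ge K/2$.

Put $\sigma_0=0$, and let $\sigma_{j+1}$ be the first $t>\sigma_j$ with $|X_t-X_{\sigma_j}|\ge K/4$. Each of our intervals contains some $\sigma_j$ with $j\ge1$. Otherwise $X_a$ and $X_b$ would both be at distance less than $K/4$ from one point. By orthogonality of martingale increments, the expected number of finite $\sigma_j$ with $j\ge1$ is at most $\mathbb E|V|^2/(K/4)^2=16d/K^2$. This proves (3).

**Step 4: The pieces have few possible laws.** For a gate $g$, let $\nu_g$ be the law of $r(\text{root})$ in a derivation from $g$, conditioned on the root being marked. Omit gates where this event is impossible. Let $\nu_*$ be the unconditioned law of $r(\text{root})$ at the output.

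List the heads in preorder as $y_0,\dots,y_{T'}$, where $T'\le T$. Then $r(y_0)$ has law $\nu_*$. For $t\ge1$, condition on the first $t$ pieces, including the choices made in them. Call a vertex a *boundary vertex* if it is outside their union and its parent is inside.

A derivation has these first $t$ pieces exactly when it makes the same choices on their union and every boundary vertex is marked. Indeed, marked vertices pass nothing upwards, so these conditions determine $r$ throughout the union. The boundary subtrees are therefore conditionally independent, and each is a derivation conditioned on having a marked root.

If there is a boundary vertex, the first one in preorder is $y_t$. Its gate $g$ is already known, and $r(y_t)$ has conditional law $\nu_g$. If there is none, all pieces have been revealed.

**Step 5: Comparison with the summary.** Let $\lambda=1/(30K)$. Write $\bar r=r$ if $|r|\le3K$, and $\bar r=0$ otherwise. For $z\in\mathbb R^d$, define

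$$\Phi(z)=\sum_\nu\int e^{\lambda\langle\bar r,z\rangle}\,\nu(dr),\qquad L(z)=\prod_{t=0}^{T'}\frac{e^{\lambda\langle\bar r(y_t),z\rangle}}{\Phi(z)},$$

where the sum is over the at most $s+1$ laws of Step 4.

For fixed $z$, each factor of $L(z)$ has conditional mean at most $1$, so $\mathbb EL(z)\le1$. Summing over the possible values of $W$ gives $\mathbb EL(W)\le m$. Since $|\lambda\bar r|\le1/10$, Lemma 1(b) gives $\mathbb E\Phi(W)\le2(s+1)\le4s$.

By (2), (3) and Markov's inequality, each of the following fails with probability at most $\eta$:

$$\max_x|\delta(x)|\le K,\qquad T\le\frac{32d}{\eta K^2},\qquad L(W)\le\frac m\eta,\qquad\ln\Phi(W)\le\ell.$$

As $4\eta<3^{-10}$, Lemma 1(c) provides an outcome where all four hold and $\langle V,W\rangle\ge d/9$. At that outcome,

$$\frac d{270K}\le\lambda\langle V,W\rangle=\ln L(W)+(T'+1)\ln\Phi(W)\le\ln m+2\ell+\frac{32d\ell}{\eta K^2}.$$

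The last term equals $d/(540K)$. Therefore

$$d\le540K(\ln m+2\ell)\le C\ln(2s)\,\big(n+\ln(2s)\big).$$

This proves Proposition 2 when $\ln(2s)\le n$. Otherwise $d\le n^2\le n\ln(2s)$. ∎

### 3.3 Likelihoods that decompose

Parameter estimation for a RIM is easy because $Z$ factors. The next bound assumes nothing about how the factors are computed.

**Proposition 3** *If the partition function of a LIM is a product of functions of disjoint parameter blocks, of sizes $d_1,\dots,d_J\ge1$, then $\sum_j\sqrt{d_j}\le Cn$.*

Blocks of size at most $b$ thus allow at most $Cn\sqrt b$ parameters. For $1\le b\le n^2$ this order is attained, by RIMs when $b$ is bounded and by Proposition 1 otherwise.

**Proof** The moment generating function of $v$ factors, so its blocks are independent. Then $\Sigma$ is block diagonal, and the blocks $V_j$ of $V$ are independent too. Hölder's inequality and Lemma 1 give

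$$\mathbb E|W_j|\ge\frac{(\mathbb E|W_j|^2)^{3/2}}{(\mathbb E|W_j|^4)^{1/2}}\ge\gamma\sqrt{d_j},\qquad\gamma=\frac{(2/9)^{3/2}}{27}.$$

Let $\beta=\gamma/100$ and $u_j(z)=\beta z_j/|z_j|$, with $u_j(z)=0$ if $z_j=0$. For fixed $z$, independence and Lemma 1(b) give $\mathbb E\exp\sum_j\langle u_j(z),V_j\rangle\le e^{50\beta^2J}$. Sum over the values of $W$ and apply Jensen's inequality:

$$\beta\gamma\sum_j\sqrt{d_j}\le\beta\sum_j\mathbb E|W_j|=\mathbb E\sum_j\langle u_j(W),V_j\rangle\le\ln m+50\beta^2J.$$

The last term is at most half the left side, and $\ln m\le Cn$. ∎

### 3.4 Approximation and linear programs

Let $\mathcal M=\operatorname{conv}\{\bar v-v(\pi)\}$ be the centred *marginal polytope*. Finding a modal permutation amounts to maximizing $\langle\theta,\cdot\rangle$ over $\mathcal M$. Let $\Lambda(\theta)=\ln(Z(\theta)/n!)+\langle\theta,\bar v\rangle\ge0$ be the centred log partition function.

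**Proposition 4** *Consider a LIM with $d$ parameters, and let $\alpha\ge1$. Suppose that one of the following holds.*

*(i) Some polytope $Q$ with $\mathcal M\subseteq Q\subseteq\alpha\mathcal M$ is an affine image of a polyhedron defined by $s$ inequalities and any number of equations.*

*(ii) A sum-product circuit of size $s$ computes a function $F$ with $\Lambda-\beta\le\ln F\le\alpha\Lambda+\beta$ on all of $\mathbb R^d$, for some finite $\beta$.*

*Then $d\le C\alpha^2\,n\ln^3(2n)\ln^3(2s)$.*

After two extra gates, case (ii) with $\alpha=1$ covers every circuit that stays within a bounded ratio of $Z$, however large that ratio is.

Write $h_Q(u)=\max_{x\in Q}\langle u,x\rangle$, and let $G$ be a standard Gaussian vector in $\mathbb R^d$. A *certificate* of size $s$ for a polytope $Q$ is an identity

$$h_Q(u)-\langle u,x\rangle=\sum_{j=1}^sa_j(u)b_j(x),\qquad a_j,b_j\ge0,\tag{4}$$

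valid for all $u$ and all vertices $x$. Call a random vector $U$ *light* if $\mathbb EU=0$ and $\mathbb Ee^{\langle u,U\rangle}\le2$ for $|u|\le1/2$.

We show that a small certificate prevents any light objective from scoring much more than a Gaussian one. We then find a light objective that does so on $\mathcal M$.

**Lemma 2** *If $Q$ has a certificate of size $s$ and $U$ is light, then $\mathbb Eh_Q(U)\le C\ln^{3/2}(2s)\,\mathbb Eh_Q(G)$.*

**Proof** Discard any $b_j$ that vanishes identically, and rescale so that $\max_xb_j(x)=1$. The $a_j$ can be taken measurable: by Carathéodory's theorem, we may use for each $u$ the first linearly independent subset of the $b_j$ that suffices in (4).

Put $\omega=\mathbb Eh_Q(G)$ and $N(u)=h_Q(u)+h_Q(-u)$. Then $a_j\le N$. The function $N$ is $\operatorname{diam}(Q)$-Lipschitz, and

$$2\omega=\mathbb EN(G)\ge\sqrt{2/\pi}\operatorname{diam}(Q).$$

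The Gaussian Poincaré inequality gives $\mathbb Ea_j(G)^2\le\mathbb EN(G)^2\le(4+2\pi)\omega^2\le16\omega^2$.

Let $z_0=\mathbb E[h_Q(G)G]$ and $z_j=\mathbb E[a_j(G)G]$. Set $u=G$ in (4) and take expectations, first directly and then after multiplying by $G$:

$$\omega=\sum_jb_j(x)\,\mathbb Ea_j(G),\qquad z_0-x=\sum_jb_j(x)z_j.$$

Write $z_j=|z_j|e_j$ with $|e_j|=1$, and let $t=2\sqrt{\ln s}$. Since $\mathbb E(\langle e_j,G\rangle-t)_+^2\le e^{-t^2/2}=s^{-2}$, Cauchy–Schwarz gives

$$|z_j|=\mathbb E[a_j(G)\langle e_j,G\rangle]\le t\,\mathbb Ea_j(G)+4\omega/s.$$

Hence $\sum_jb_j(x)|z_j|\le(t+4)\omega$ for every vertex $x$, and

$$h_Q(U)\le\langle U,z_0\rangle+(t+4)\,\omega\max_j|\langle U,e_j\rangle|.$$

Because $U$ is light, the first term has mean zero and the maximum has mean at most $2\ln(4s)$. ∎

**Lemma 3** *For every LIM, after an invertible linear change of parameters, there is a light $U$ such that*

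$$\mathbb Eh_{\mathcal M}(U)\ge\frac d{4\pi},\qquad\mathbb Eh_{\mathcal M}(G)\le C\sqrt{nd}\,\ln^{3/2}(2n).$$

**Proof** Let $A(\theta)=\sum_c\theta_cA_c$ be the skew-symmetric matrix with entries $\langle\theta,w_{ij}\rangle/2$ for $i<j$. The matrices $A_1,\dots,A_d$ are linearly independent, and

$$h_{\mathcal M}(\theta)=\max_\pi\sum_{i\text{ precedes }j}A(\theta)_{ij}.$$

*Comparison with the cut norm.* Let $\|A\|_\square=\max_{x,y\in[-1,1]^n}x^\top Ay$. For $A=A(\theta)$,

$$\tfrac18\|A\|_\square\le h_{\mathcal M}(\theta)\le\lceil\log_2n\rceil\,\|A\|_\square.\tag{5}$$

For the left inequality, note that reversing an order negates its score. For disjoint sets $S,T$, comparing the orders $(S,T,\text{rest})$ and $(T,S,\text{rest})$ therefore gives $|1_S^\top A1_T|\le h_{\mathcal M}(\theta)$. For sign vectors $x,y$, the vectors $p=(x+y)/2$ and $q=(x-y)/2$ have disjoint supports. Moreover $x^\top Ay=-2p^\top Aq$, and $p^\top Aq$ is a signed sum of four terms $1_S^\top A1_T$.

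For the right inequality, halve $\pi$ recursively. Each level contributes $\sum_l1_{L_l}^\top A1_{R_l}$, where all the sets are disjoint. This is the mean of $x^\top Ay$ for $x=\sum\epsilon_l1_{L_l}$ and $y=\sum\epsilon_l1_{R_l}$, with independent uniform signs $\epsilon_l$.

*Choice of coordinates.* Let $\mathcal E$ be the set of positive semidefinite $n\times n$ matrices with unit diagonal. For $R\in\mathcal E$, put $\Gamma=(R+I)/2$. Choose $R$ to maximize the determinant of the positive definite Gram matrix $[\operatorname{tr}(\Gamma A_c\Gamma A_{c'}^\top)]_{c,c'}$. A change of parameters multiplies this determinant by a constant, so we may assume that the Gram matrix at the maximizer is the identity.

*The Gaussian objective.* Let $H=\sum_cA_c\Gamma A_c^\top\succeq0$, so that $\operatorname{tr}(\Gamma H)=d$. By skew-symmetry, the derivative of the log determinant towards $R'\in\mathcal E$ is $\operatorname{tr}((R'-R)H)$. Maximality gives $\operatorname{tr}(R'H)\le\operatorname{tr}(RH)\le2d$. Since $\Gamma\succeq I/2$,

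$$\max_{R'\in\mathcal E}\operatorname{tr}\Big(R'\sum_cA_cA_c^\top\Big)\le4d.$$

This semidefinite program is strictly feasible. By duality, some diagonal matrix of trace at most $4d$ dominates $\sum_cA_cA_c^\top$. Add $(d/n)I$ to it and call the result $\Delta$. Then $\operatorname{tr}\Delta\le5d$, and the matrices $B_c=\Delta^{-1/2}A_c\Delta^{-1/2}$ satisfy

$$\sum_cB_cB_c^\top=\sum_cB_c^\top B_c\preceq(n/d)I.$$

When both such sums are at most $\sigma^2I$, the matrix Gaussian series bound (Tropp, 2015, Theorem 4.1.1) states that $\mathbb E\|\sum_cG_cB_c\|_{\rm op}\le\sigma\sqrt{2\ln(2n)}$. Consequently

$$\mathbb E\|A(G)\|_\square\le\operatorname{tr}\Delta\cdot\mathbb E\Big\|\sum_cG_cB_c\Big\|_{\rm op}\le5\sqrt{2nd\ln(2n)}.$$

With (5), this proves the second claim.

*The light objective.* Let $\xi,\xi'$ be independent $N(0,\Gamma)$ vectors, and put $U_c=\xi^\top A_c\xi'$. Then $\mathbb EU=0$. The singular values $\rho_i$ of $\Gamma^{1/2}A(u)\Gamma^{1/2}$ satisfy $\sum\rho_i^2=|u|^2$. For $|u|\le1/2$,

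$$\mathbb Ee^{\langle u,U\rangle}=\prod_i(1-\rho_i^2)^{-1/2}\le(1-|u|^2)^{-1/2}\le2,$$

so $U$ is light. Take $x=\operatorname{sign}\xi$ and $y=\operatorname{sign}\xi'$. Since $\Gamma$ has unit diagonal, $\mathbb E[\xi x^\top]=\mathbb E[\xi' y^\top]=\sqrt{2/\pi}\,\Gamma$. Thus

$$\mathbb E\|A(U)\|_\square\ge\sum_c\mathbb E[(\xi^\top A_c\xi')(x^\top A_cy)]=\frac2\pi\sum_c\operatorname{tr}(\Gamma A_c\Gamma A_c^\top)=\frac{2d}\pi.$$

With (5), this proves the first claim. ∎

**Proof of Proposition 4** In case (i), linear programming duality gives a certificate of size $s$. Take $a(u)$ to be optimal dual multipliers, and $b(x)$ the slacks at a fixed preimage of $x$.

In case (ii), let $Q$ be the convex hull of the exponents of $F$. Evaluate the assumed inequalities at $t\theta$, divide by $t$, and let $t\to\infty$. This gives $h_{\mathcal M}\le h_Q\le\alpha h_{\mathcal M}$.

To obtain a certificate, let $h_g$ be the support function of the exponents of gate $g$. Product gates add these functions, and sum gates take their maximum. Each vertex $x$ of $Q$ is the value of a derivation that chooses only extreme exponents at the inputs. Along this derivation, $h_Q(u)-\langle u,x\rangle$ telescopes into nonnegative terms: $h_g(u)-h_{g'}(u)$ at sum gates and $h_g(u)-\langle u,p\rangle$ at inputs. There are at most two possible terms per gate. Letting $b_j(x)$ count their occurrences gives a certificate of size $2s$.

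Certificates are preserved by invertible linear changes of coordinates. In both cases, Lemmas 2 and 3 therefore give

$$\frac d{4\pi}\le\mathbb Eh_Q(U)\le C\ln^{3/2}(2s)\,\mathbb Eh_Q(G)\le C\alpha\sqrt{nd}\,\ln^{3/2}(2n)\ln^{3/2}(2s).$$

Dividing by $\sqrt d$ and squaring completes the proof. ∎

## 4 Related work

The closest work is that of Meek and Meilă (2014). Proposition 1 builds on their recursive merges, and Propositions 2–4 limit all linear extensions of their model. Repeated insertion models (Doignon et al., 2004), riffle independence models (Huang & Guestrin, 2012) and relative rank networks (Pérez, 2026) can have many more parameters. Their log-probabilities are not in general linear in the inversions.

Lower bounds for sum-product circuits usually concern a particular polynomial (Jerrum & Snir, 1982; Martens & Medabalimi, 2014). Like ours, the bounds of Yehudayoff (2019) and Srinivasan (2020) use the coefficients as well as the support. Hertrich and Stargalla (2026) handle real exponents in tropical circuits for matchings and directed spanning trees. Bounds that hold across a whole class are known in terms of treewidth (Chandrasekaran et al., 2008; Amarilli et al., 2020).

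Those results do not apply after parameters are tied, because tying can make a hard partition function easy. The Mallows model itself involves every pair of items. Likewise, a lower bound on linear programs for one polytope (Fiorini et al., 2015) does not pass to its projections. We know of no earlier superpolynomial bound that depends only on the number of parameters left after an arbitrary tying. For one-parameter blocks in Proposition 3, the prime-factor bound on independent events in a uniform space (Eisenberg & Ghosh, 1987) gives $O(n\log\log n)$, which we improve to $O(n)$.

Several tools are borrowed.

- Derivations are the parse trees of Jerrum and Snir. The stopping times in Step 3 come from the proof of Lépingle's (1976) martingale inequality.
- Certificates are the factorizations of Yannakakis (1991). Hrubeš and Yehudayoff (2023) relate circuits to extended formulations.
- Lemma 2 is a variant of the method of Fawzi (2018), who combined Gaussian width with a nonnegative factorization to bound polyhedral approximations of the positive semidefinite cone. Lemma 3 makes such an argument apply to every linear image of the linear ordering polytope.
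- Within Lemma 3, inequality (5) is due, up to constants, to Charikar et al. (2007). Maximizing a determinant follows Lewis (1978), and the Gaussian sign identity is the one used by Alon and Naor (2006).

## 5 Discussion

Propositions 2 and 3 use permutations only through Lemma 1. They therefore hold also for linearly tied Ising models, where $v(\sigma)=\sum_{i<j}w_{ij}\sigma_i\sigma_j$ for $\sigma\in\{\pm1\}^n$. In that case take $W=V$, which has at most $2^n$ values, and prove Lemma 1(b) with $\sigma_i\sigma_j$ in place of $\psi_{ij}$.

The exponent of $\alpha$ in Proposition 4 cannot be lowered. Split the items into groups of size $k$, and give each pair within a group its own parameter, so that $d=n(k-1)/2$. Khintchine's inequality gives $\|A\|_\square\ge\sum_{i,j}|A_{ij}|/\sqrt{2k}$. By (5), the cube $[-\frac12,\frac12]^d$ then satisfies (i) with $s=2d$ and $\alpha^2=32k=O(d/n)$.

Our constants are large, so the results are asymptotic. For polynomial $s$ and bounded $\alpha$, Proposition 4 leaves a gap between $n\log n$ and $n\log^6n$. It also says nothing about approximation on a restricted range of parameters. Whether subtraction or division permits substantially larger tractable families remains open.

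## References

- Alon, N., & Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*
- Amarilli, A., Capelli, F., Monet, M., & Senellart, P. (2020). Connecting knowledge compilation classes and width parameters. arXiv:1811.02944.
- Chandrasekaran, V., Srebro, N., & Harsha, P. (2008). Complexity of inference in graphical models. *UAI*.
- Charikar, M., Makarychev, K., & Makarychev, Y. (2007). On the advantage over random for maximum acyclic subgraph. *FOCS*.
- Doignon, J.-P., Pekeč, A., & Regenwetter, M. (2004). The repeated insertion model for rankings. *Psychometrika*.
- Eisenberg, B., & Ghosh, B. K. (1987). Independent events in a discrete uniform probability space. *Amer. Statist.*
- Fawzi, H. (2018). On polyhedral approximations of the positive semidefinite cone. arXiv:1811.09649.
- Fiorini, S., Massar, S., Pokutta, S., Tiwary, H. R., & de Wolf, R. (2015). Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM*.
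- Fligner, M. A., & Verducci, J. S. (1986). Distance based ranking models. *JRSS B*.
- Hertrich, C., & Stargalla, M. (2026). Tropical circuits with scalar multiplication gates. arXiv:2607.11540.
- Hrubeš, P., & Yehudayoff, A. (2023). Shadows of Newton polytopes. *Israel J. Math.*
- Huang, J., & Guestrin, C. (2012). Uncovering the riffled independence structure of ranked data. *Electron. J. Stat.*
- Jerrum, M., & Snir, M. (1982). Some exact complexity results for straight-line computations over semirings. *J. ACM*.
- Lépingle, D. (1976). La variation d'ordre $p$ des semi-martingales. *Z. Wahrsch. Verw. Gebiete*.
- Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Math.*
- Mallows, C. L. (1957). Non-null ranking models. I. *Biometrika*.
- Martens, J., & Medabalimi, V. (2014). On the expressive efficiency of sum product networks. arXiv:1411.7717.
- Meek, C., & Meilă, M. (2014). Recursive inversion models for permutations. *NIPS*.
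- Pérez, A. (2026). Conditional independence and graphical models for rankings. arXiv:2611.04586.
- Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.*
- Srinivasan, S. (2020). Strongly exponential separation between monotone VP and monotone VNP. arXiv:1903.01630.
- Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*
- Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *JCSS*.
- Yehudayoff, A. (2019). Separating monotone VP and VNP. *STOC*.
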